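# The Limits of Belief-Based Clustering of Histories in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Histories in a decentralized partially observable Markov decision process (Dec-POMDP) can be clustered without loss when they induce the same belief over the state and the other agents' histories. We determine what relaxations of this test can achieve in the worst case. Our setting is the Bayesian game of a single stage, with payoffs in $[0,1]$ that depend on a state in $\mathcal S$ and a joint action in $\mathcal A$.

First, we count the clusters needed to lose at most $\varepsilon$ for every payoff table. A single agent needs polynomially many in $1/\varepsilon$. For a team, $\exp(O(\varepsilon^{-(D-1)/2}))$ per agent suffice, where $D=|\mathcal S|(|\mathcal A|-1)$. We prove a matching lower bound whenever there are at least two agents and two states, and all agents have the same number, at least two, of actions.

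Second, we classify all payoff tables by the worst-case loss of clustering on beliefs nested to depth $k$. This loss is zero already at depth one, or it is $\Theta(1/k)$, or it stays above a positive constant even at infinite depth.

**Keywords:** Decentralized POMDPs, Bayesian games, history clustering, nested beliefs

## 1. INTRODUCTION

How much of its past must an agent keep in order to act well? A single agent can keep its belief over states. The belief is computed without reference to the reward, and it can be rounded: polynomially many values in $1/\varepsilon$ support an $\varepsilon$-optimal decision, whatever the reward turns out to be.

For teams, Oliehoek, Whiteson and Spaan [18] found an exact counterpart. Two histories are *probabilistically equivalent* (PE) when they induce the same distribution over the state and the other agents' histories. Such histories can be clustered at no cost, for every reward. Since PE is demanding, those authors proposed two relaxations: cluster histories that are nearly PE, or cluster histories with the same individual belief over states. They left open for which problems these relaxations work.

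Later work bounds the loss of a given approximate statistic [8, 13] and clusters losslessly relative to a sliding window [11]. Other methods let the reward guide the compression [5, 14]. For zero-sum games with unrestricted action sets, no finite family of information structures approximates all others [7]. To our knowledge, none of this work determines how many clusters a team needs when the clustering does not depend on the reward.

This paper gives sharp worst-case answers for both proposals. The results concern the Bayesian game of one stage, with payoffs that depend on the state and the joint action.

Any threshold version of PE ignores the reward, so we study all clusterings that do. Theorem 4 shows that $\exp(\Theta(\varepsilon^{-(D-1)/2}))$ clusters are necessary and sufficient. Here $D=|\mathcal S|(|\mathcal A|-1)$, and the lower bound assumes at least two agents, at least two states, and equal action sets of size at least two. Thus a team member needs polynomially many *bits* where a single agent needs logarithmically many. Up to a constant factor in the number of bits, nothing beats listing the action to take for each payoff table in a net. If $\mathcal S$ is the range of one state feature, a single finite Dec-POMDP attains the bound for all small $\varepsilon$.

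The individual belief is the first level of a hierarchy of nested beliefs, so we study all levels. Theorem 10 sorts the payoff tables into three classes. Individual beliefs are always lossless exactly when the table splits into one term per agent after dispensable actions are removed. Otherwise depth $k$ loses $\Theta(1/k)$ in the worst case if a linear relaxation is exact, and a constant if it is not. The statement for infinite depth is known in substance [1, 3, 12]. The new parts are the rate, which is uniform over all distributions of histories, and the absence of intermediate cases.

## 2. THE DEC-POMDP MODEL

A Dec-POMDP with $n$ agents has finite sets of states, joint actions $\mathcal A=\times_i\mathcal A_i$ and joint observations. It also has an initial state distribution, a transition function, an observation function and a common reward. Each agent sees only its own observations. A policy maps each agent's observation histories to its actions.

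We write $s\in\mathcal S$ for the part of the state on which payoffs depend. This is either the whole state or one feature of it.

## 3. STAGES AS BAYESIAN GAMES

Fix a stage $t$ and the joint policy used before it. The history of agent $i$ is then its *type* $\theta_i$, and there is a joint distribution $P(s,\theta)$. We call any such finite distribution a *game*, and discard types of probability zero. Every game occurs at stage 1 of some Dec-POMDP with state set $\mathcal S$: let the observations be the types.

A *payoff table* is a function $R:\mathcal S\times\mathcal A\to[0,1]$. The value of the game is

$$V_R(P)=\max_{\pi}\ \mathbb E\,R\big(s,\pi_1(\theta_1),\ldots,\pi_n(\theta_n)\big).$$

This is the problem solved at the last stage of any Dec-POMDP, and at every stage if actions affect only the reward. An earlier stage of a general Dec-POMDP has the same form, with continuation policies as actions and their rescaled values as payoffs.

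A *clustering* $\mathcal C$ partitions each agent's types. Replacing types by their clusters gives a game $P/\mathcal C$. The *loss* of the clustering is $V_R(P)-V_R(P/\mathcal C)$.

Unless stated otherwise, constants may depend on $n$, $\mathcal S$ and $\mathcal A$, but not on the game or the stage.

## 4. REWARD-INDEPENDENT CLUSTERING

### 4.1 An Approximate Criterion

**Criterion 1.** *A clustering is $\varepsilon$-lossless if its loss is at most $\varepsilon$ for every payoff table.*

*Remark 1.* PE clustering is $0$-lossless [18]. Any rule that inspects only beliefs and guarantees loss at most $\varepsilon$ satisfies Criterion 1, whichever divergence or threshold it uses.

*Remark 2.* For one agent, $O(\varepsilon^{1-|\mathcal S|})$ clusters suffice: cut the belief simplex into cells of $\ell_1$-diameter $\varepsilon$.

### 4.2 Proof of the Cluster Bounds

Lemma 1 gives the upper bound. For the lower bound, each agent receives a long string of symbols. Lemma 2 gives a payoff that makes all agents act on one common position of their strings. Lemma 3 makes small changes of that payoff select the position. Theorem 4 concludes that a clustering must retain many positions.

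**Lemma 1 (Upper bound).** *Every game has an $\varepsilon$-lossless clustering with $\exp(O(\varepsilon^{-(D-1)/2}))$ clusters per agent.*

**Proof.** Let $Q$ be the convex hull of the distributions of $(s,a)$ produced by joint policies. The marginal of $s$ is fixed, so $Q$ lies in a unit ball of an affine space of dimension $D$.

By the theorem of Bronshtein and Ivanov [2], a compact convex subset of such a ball contains a polytope with $O(\delta^{-(D-1)/2})$ vertices at Hausdorff distance at most $\delta$ from it. Take $\delta=\varepsilon/\sqrt{|\mathcal S||\mathcal A|}$. By Carathéodory's theorem, each vertex is a mixture of at most $D+1$ joint policies.

We obtain a list of $O(\varepsilon^{-(D-1)/2})$ joint policies that contains an $\varepsilon$-optimal one for every table. Cluster two types when each listed policy gives them the same action. □

For the rest of this section let $n\ge2$, let $\mathcal S=\{0,\ldots,S-1\}$ with $S\ge2$, and let $\mathcal A_i=\mathbb Z_q$ with $q\ge2$. We allow payoffs in $[-n,n]$ and rescale at the end. Put $\chi(a)=\exp(2\pi\sqrt{-1}\,a/q)$ and

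$$R_0(s,a)=\sum_{i=2}^n\operatorname{Re}\chi(a_i-a_1-s).$$

Fix $\rho$ with $\cos(\pi/q)<\rho<1$. Define a distribution $\beta_s$ on $\mathbb Z_q^n$ as follows. The first entry is uniform. Each other entry independently equals the first entry plus $s$ with probability $\rho$, and is otherwise drawn uniformly. Then $\beta_s$ has full support and uniform marginals. It is invariant under adding a constant to all entries.

In the *base game*, $s$ is uniform on $\{0,1\}$ and agent $i$ sees $x_i\in\mathbb Z_q^m$. Given $s$, the columns $(x_{1j},\ldots,x_{nj})$ are independent with law $\beta_s$. The *coordinate policy* $(j,c)$ has every agent $i$ play $x_{ij}+c$. It earns $(n-1)\rho$ under $R_0$. The distance of a joint policy $f$ from it is

$$\delta_{j,c}(f)=\sum_i\Pr_x\,[f_i(x)\ne x_j+c],\qquad x\text{ uniform in }\mathbb Z_q^m.$$

**Lemma 2 (Rigidity).** *There is $\kappa\in(0,1]$, independent of $m\ge 1$, with the following property. Every joint policy $f$ in the base game earns at most $(n-1)\rho-\kappa\,\delta_{j,c}(f)$ under $R_0$, for some $(j,c)$.*

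**Proof.** See appendix. The base game is a variant of the two-query dictatorship test [9], and the proof adapts that of the Friedgut–Kalai–Naor theorem [6, 17]. □

We next give each position its own signature. Let $H$ be the $D$-dimensional Euclidean space of tables $w$ with $\sum_aw(s,a)=0$ for every $s$. It contains $R_0$. Let $\tau$ be the orthogonal map on tables that shifts all actions by one. It fixes $R_0$, so it preserves the orthogonal complement of $R_0$ in $H$. We identify this complement isometrically with $\mathbb R^d$, where $d=D-1$.

For $w\in H$, let $w_i(s,a_i)$ be its marginal for agent $i$, and set

$$(\Pi_iw)(s,a)=q^{1-n}w_i(s,a_i)\quad(i\ge2),\qquad \Pi_1w=w-\sum_{i\ge2}\Pi_iw.$$

Then $\sum_i\Pi_iw=w$. Each $\Pi_iw$ lies in $H$ and has zero marginals for all agents other than $i$.

**Definition 1.** For small constants $\eta,r>0$, the Dec-POMDP $\mathcal M$ runs as follows. Actions affect neither states nor observations.

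- **Start.** With probability $1-\eta$ the mode is *ordinary* and $s$ is uniform on $\{0,1\}$. Otherwise the mode is a uniform pair $(s,i)\in\mathcal S\times\{1,\ldots,n\}$, and agent $i$ alone is *informed*: its observations include $s$. The mode and $s$ never change. Two hidden registers $z,z'\in\{0,1\}^d$ start at zero.
- **Each stage.** A fair coin, seen by all agents, selects an update or an emission.
- **Update.** A uniform $b\in\{0,1\}^d$ is shown to all agents. Each register is independently and secretly replaced by $b$ with probability $1/2$.
- **Emission.** A column in $\mathbb Z_q^n$ is drawn, and each agent sees its own entry. Its law is $\beta_s$ in the ordinary mode. In mode $(s,i)$ its law is $\beta_s+r\,(\Pi_iw)(s,\cdot)$, where $w=z-\langle z,z'\rangle R_0/(2|R_0|^2)$. Both registers then return to zero.

For small $r$ these laws are probability distributions. The state consists of the mode, $s$, the registers and the latest joint observation, so it is finite.

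The *public record* $\sigma$ lists the coins and the vectors $b$. It is independent of the mode. Given $\sigma$, the two registers are independent with a common mean $u$. An update changes $u$ to $(u+b)/2$, as in Rabin's automaton for binary expansions [19]. Let $u_1,\ldots,u_m$ be the means at the emissions.

Given $\sigma$ and the mode, the columns are independent. In mode $(s,i)$, column $j$ has law $\beta_s+r\,(\Pi_iw(u_j))(s,\cdot)$, where

$$w(u)=u-\frac{|u|^2}{2|R_0|^2}R_0 .$$

In every mode, the string of an uninformed agent is uniform. Finally, for all $v\in\mathbb R^d$,

$$\langle R_0+v,\ \tau^cw(u)\rangle=\tfrac12|v|^2-\tfrac12|\tau^cu-v|^2. \tag{1}$$

**Lemma 3 (Payoffs select positions).** *For suitable $\eta,r$ there are $r_0\in(0,1]$ and $c_0>0$ with the following property. Condition on a public record, and let $v\in\{u_1,\ldots,u_m\}$ satisfy $|v|\le r_0$. Consider any joint policy, and let $f$ consist of the rules that agents use when uninformed. For some $(j,c)$, the policy falls short of the optimum under $R_0+v$ by at least*

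$$c_0\big(|\tau^cu_j-v|^2+\delta_{j,c}(f)\big).$$

**Proof.** Suppose first that the uninformed agents follow $(j,c)$ in mode $(s,i)$. If $r=0$ and $v=0$, the conditional payoff of action $a$ to the informed agent is a positive multiple of $\operatorname{Re}\chi(a-x_{ij}-c)$, plus a term independent of $a$. Its unique best response is therefore $x_{ij}+c$.

For general $r$ and $v$, this conditional payoff depends on the agent's string only through $x_{ij}$, because columns are independent. There are finitely many choices of $(s,i,c,x_{ij})$, and $w(u_j)$ is bounded. By continuity, the best response is unchanged when $r$ and $r_0$ are small enough. We also require $r_0\le\kappa/4$ and set $\eta=\kappa/(16n)$.

Now take any joint policy. Let $(j,c)$ be given by Lemma 2, and write $\delta=\delta_{j,c}(f)$. We compare the policy with the one in which every agent, informed or not, follows $(j,c)$.

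In the ordinary mode, the given policy is worse by at least $(\kappa-2r_0)\delta\ge\kappa\delta/2$. In any other mode, switching the uninformed agents to $(j,c)$ costs at most $2n\delta$, since their strings are uniform. Switching the informed agent afterwards costs nothing. Overall, the given policy is worse by at least

$$\big((1-\eta)\kappa/2-2n\eta\big)\delta\ \ge\ \kappa\delta/4 .$$

Since $\beta_s$ is shift invariant and $\sum_i\Pi_iw=w$, the value of $(j,c)$ is a term independent of $(j,c)$ plus

$$\frac{\eta r}{nS}\,\langle R_0+v,\ \tau^cw(u_j)\rangle .$$

By (1), this is below the value of $(j',0)$, where $u_{j'}=v$, by exactly $\frac{\eta r}{2nS}|\tau^cu_j-v|^2$. Adding the two shortfalls proves the claim. □

We also use a consequence of Fano's inequality. Let $Y$ be a function of a uniform string. If a symbol can be guessed from $Y$ with error at most $1/4$, it shares more than $0.18$ bits of information with $Y$. The symbols are independent, so

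$$\text{if $M$ symbols can be guessed in this way, $Y$ takes at least $2^{0.18M}$ values.} \tag{2}$$

**Theorem 4 (Number of clusters).** *Fix $n\ge2$ agents with $q\ge2$ actions each, and $|\mathcal S|\ge2$. There are $c,C>0$ such that, for all sufficiently small $\varepsilon$:*

1. *Every game has an $\varepsilon$-lossless clustering with at most $\exp(C\varepsilon^{-(D-1)/2})$ clusters per agent.*
2. *At every stage $t\ge\varepsilon^{-D}$ of the fixed Dec-POMDP $\mathcal M$, with payoffs depending on the feature $s$, every $\varepsilon$-lossless clustering has at least $\exp(c\,\varepsilon^{-(D-1)/2})$ clusters for each agent.*

**Proof.** Part 1 is Lemma 1. For part 2, let $N$ be the largest integer with $c_04^{-N-1}>8n\varepsilon$. Then $2^N=\Theta(\varepsilon^{-1/2})$.

*Targets.* The grid $2^{-N}\mathbb Z^d\cap[0,1)^d$ has $\Omega(2^{Nd})$ points of norm at most $r_0$. Among them, greedily choose a set $\mathcal V$ such that $|\tau^cv-v'|\ge2^{-N}$ for all distinct $v,v'\in\mathcal V$ and all $c\in\mathbb Z_q$. Each choice excludes $O(1)$ grid points, so $|\mathcal V|=\Omega(\varepsilon^{-d/2})$.

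A target $v$ occurs among the $u_j$ whenever the record contains an emission, then $N$ updates that spell the binary digits of $v$, then another emission. A given block of $N+2$ stages shows this pattern with probability $2^{-ND-2}=\Omega(\varepsilon^{D/2})$. There are $\lfloor t/(N+2)\rfloor$ disjoint blocks. Hence $v$ occurs with probability at least $1/2$ when $\varepsilon$ is small.

*One record serves many targets.* Fix an $\varepsilon$-lossless clustering. The table $(R_0+v+n)/(2n)$ has entries in $[0,1]$. So each $v\in\mathcal V$ has a clustered policy $\pi^v$ that loses at most $2n\varepsilon$ under $R_0+v$.

The record is public, so this loss is the average of the nonnegative losses conditional on $\sigma$. By Markov's inequality, the conditional loss is at most $8n\varepsilon$ with probability at least $3/4$. Say that $\sigma$ *serves* $v$ if this bound holds and $v$ occurs. Each target is served with probability at least $1/4$. Some record therefore serves at least $|\mathcal V|/4$ targets, and we fix it.

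*Each served target needs its own symbol.* For a served $v$, Lemma 3 gives $(j,c)$ with

$$|\tau^cu_j-v|<2^{-N-1}\qquad\text{and}\qquad\delta_{j,c}\le8n\varepsilon/c_0\le1/4 .$$

By the separation of $\mathcal V$, different targets give different positions $j$. Let $Y$ be the cluster of an uninformed agent $i$, viewed as a function of its string. Then $\pi^v_i(Y)-c$ guesses $x_{ij}$ with error at most $1/4$. Now apply (2) with $M\ge|\mathcal V|/4$. □

*Remark 3.* Randomizing the clustering does not help, even if the loss is bounded only in expectation for each table. The same proof applies with the random seed included in the public record.

Theorem 4 lets $\varepsilon$ tend to zero. A gap also appears at fixed accuracy, where a single agent needs only $2^{O(|\mathcal S|)}$ clusters.

**Theorem 5 (Fixed accuracy).** *For two agents with two actions each, the worst-case number of clusters per agent needed by a $\frac1{16}$-lossless clustering is $2^{2^{\Theta(|\mathcal S|)}}$ as $|\mathcal S|\to\infty$.*

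**Proof.** See appendix. □

## 5. CLUSTERING BY NESTED BELIEFS

We now fix a payoff table $R$, with any $n\ge2$ and any finite action sets, and write $V$ for $V_R$.

### 5.1 The Depth-$k$ Criterion

**Criterion 2.** *At depth $0$, all types of an agent are equivalent. Two types of agent $i$ are equivalent at depth $k+1$ if they induce the same joint distribution over $s$ and the other agents' depth-$k$ clusters.*

Depth 1 is the individual-belief clustering proposed in [18]. By induction, each depth refines the previous one. Depth $\infty$ is the limit of these refinements. Let $P_k$ be the game clustered at depth $k$, and define

$$L_k(R)=\sup_P\,\big(V(P)-V(P_k)\big).$$

**Definition 2.** An action is *dispensable* if deleting it changes the value of no game. A *core* of $R$ is obtained by deleting dispensable actions one at a time until none remains. A table is *separable* if it has the form $\sum_iR_i(s,a_i)$.

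Passing to a core changes neither $V(P)$ nor $V(P_k)$, so it does not change $L_k$.

**Definition 3.** The *relaxed value* $W(P)$ is the largest expected payoff of a rule $\mu(a\mid s,\theta)$ whose marginal for each agent $i$ is a distribution $p_i(a_i\mid\theta_i)$ that depends only on $\theta_i$. The *gap* of $R$ is $G(R)=\sup_P\,(W(P)-V(P))$.

Clearly $W\ge V$. This linear program is the basic relaxation of constraint optimization [10]. For two agents it corresponds to belief-invariant mediation [12].

### 5.2 Proof of the Classification

Lemma 6 shows that shallow beliefs nearly determine the relaxed value. Lemma 7 uses this to identify the limit of $L_k$. Lemmas 8 and 9 show that any interaction in a core creates long chains of higher-order reasoning. Theorem 10 collects the cases.

**Lemma 6 (Depth and the relaxed value).** *There is $C$, depending only on $n$ and $|\mathcal A|$, such that $W(P_k)\ge W(P)-C/k$ for every game and every $k\ge1$.*

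**Proof.** See appendix. Local approximation of this relaxation is known for instances of bounded degree [23]. Here a type may be compatible with arbitrarily many others. □

**Lemma 7 (Limiting loss).** *For all $k\ge1$, $\;G(R)=L_\infty(R)\le L_k(R)\le G(R)+C/k$.*

**Proof.** Refinement gives $L_\infty\le L_k$. By Lemma 6,

$$V(P)\le W(P)\le W(P_k)+C/k\le V(P_k)+G+C/k .$$

Hence $L_k\le G+C/k$, and so $L_\infty\le G$.

For the converse we add redundant types, a standard device [4, 12]. Let $\mu$ attain $W(P)$. Form a game $P'$ by drawing $a$ from $\mu(\cdot\mid s,\theta)$ and giving agent $i$ the type $(\theta_i,a_i)$. Playing $a_i$ shows that $V(P')\ge W(P)$.

The marginal condition on $\mu$ gives $P'(s,\theta_{\ne i}\mid\theta_i,a_i)=P(s,\theta_{\ne i}\mid\theta_i)$. By induction, the clusters of $P'$ ignore $a_i$ at every depth. Thus $V(P'_\infty)\le V(P)$, and $L_\infty\ge G$. □

**Lemma 8 (Anchors).** *Let $R$ be its own core, with $L_\infty(R)=0$. Then there is a game $P^0$ of full support in which the types of each agent are its actions, and the identity is the only optimal joint policy.*

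**Proof.** See appendix. □

**Lemma 9 (Chains).** *If, in addition, $R$ is not separable, then there is $c>0$, depending on $R$, such that $L_k(R)\ge c/k$ for all $k\ge1$.*

**Proof.** See appendix. Lemmas 8 and 9 adapt the treatment of cores in [22]. The chains are modeled on Rubinstein's electronic mail game [20]. □

**Theorem 10 (Classification).** *Let $R$ be a payoff table and $R'$ any core of it. Exactly one of the following holds.*

1. *$R'$ is separable. Then $L_k(R)=0$ for all $k\ge1$.*
2. *$R'$ is not separable and $G(R)=0$. Then $L_k(R)=\Theta(1/k)$, with constants depending on $R$.*
3. *$G(R)>0$. Then $L_k(R)\ge G(R)$ for all $k$, including $k=\infty$.*

**Proof.** Suppose that $R'=\sum_iR_i$. It is optimal for each agent to maximize $\mathbb E[R_i(s,a_i)\mid\theta_i]$, which depends only on its individual belief. So $L_1=0$, and $G=0$ by Lemma 7. The three cases are therefore disjoint and exhaustive.

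In case 2, Lemma 7 gives the upper bound and $L_\infty(R')=0$. Lemma 9, applied to $R'$, gives the lower bound. Case 3 follows from Lemma 7. □

### 5.3 Discussion

The Dec-Tiger table [15], rescaled to $[0,1]$, is in the second class. Its payoffs are $20$ or $-50$ when both agents open the good or the bad door, and $-100$ when they open different doors. They are $-2$ when both listen, and $9$ or $-101$ when only one opens the good or the bad door.

Order the actions as open-left, listen, open-right. In each state the four adjacent mixed differences are $150$, $10$, $10$ and $0$, so the table is supermodular. For such tables, the best coupling of given marginals uses a common uniform quantile [21]. That coupling is a mixture of joint policies, so $G=0$. The games with one type per agent and beliefs $0$, $1/2$ and $1$ show that no action is dispensable. Hence $L_k=\Theta(1/k)$. This is a worst case over all sensors, not a statement about the benchmark's own.

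For the third class, pay $1$ when $a_1\oplus a_2=s$. Let the types be independent uniform bits with $s=\theta_1\oplus\theta_2$. Every depth merges both types of each agent, and the value falls from $1$ to $1/2$.

The boundary of the third class is also a boundary in complexity. View a game as a finite-valued constraint problem whose variables range over $\mathcal A$, where each constraint reads coordinate $i$ of its $i$th argument. For rational tables, either the basic relaxation solves every instance or the problem is NP-hard [10, 22]. Unless P = NP, the loss $L_k(R)$ therefore tends to zero exactly for the rational tables whose games can be solved in polynomial time.

## 6. CONCLUSIONS

We determined the worst-case power of two relaxations of probabilistic equivalence in the game of a single stage. Under the assumptions of Theorem 4, a reward-independent summary of a history needs $\Theta(\varepsilon^{-(D-1)/2})$ bits. This holds even in $\mathcal M$, where observations are functions of the current state and actions carry no signals. For a fixed payoff table, clustering on nested beliefs has exactly three possible behaviors.

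The clustering in Lemma 1 is an existence result and not an efficient algorithm. We have also not studied how losses accumulate when clustering is repeated over stages. The results suggest that a compact approximate clustering with a guarantee must use the reward or restrict the sensors.

## APPENDIX

**Proof of Lemma 2.** Put $F_i=\chi\circ f_i$ and expand it in the characters $\chi(\alpha\cdot x)$ of $\mathbb Z_q^m$. Let $|\alpha|$ count the nonzero entries of $\alpha$. The $i$th term of $R_0$ has expectation

$$\operatorname{Re}\sum_\alpha\lambda_\alpha\hat F_i(\alpha)\overline{\hat F_1(\alpha)},\qquad \lambda_\alpha=\rho^{|\alpha|}\,\frac{1+\chi(\sum_j\alpha_j-1)}2 .$$

If $\alpha$ is a standard unit vector, then $\lambda_\alpha=\rho$. Otherwise $\sum_j\alpha_j\ne1$ or $|\alpha|\ge2$. In both cases $|\lambda_\alpha|\le\rho-\gamma$, where $\gamma=\rho-\max\{\cos(\pi/q),\rho^2\}>0$.

Let $\ell_i$ be the projection of $F_i$ onto the span of the functions $\chi(x_j)$, and let $e_i=\|F_i-\ell_i\|_2^2$. Since $\|\ell_i\|_2^2=1-e_i$, the expectation above is at most

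$$\rho\operatorname{Re}\langle\ell_i,\ell_1\rangle+(\rho-\gamma)\frac{e_1+e_i}2=\rho-\gamma\,\frac{e_1+e_i}2-\frac\rho2\|\ell_i-\ell_1\|_2^2 .$$

Write the payoff of $f$ as $(n-1)\rho-\Delta$. Then $\Delta\ge0$, and all $e_i$ and $\|F_i-F_1\|_2^2$ are $O(\Delta)$. In particular, $\Pr_x[f_i(x)\ne f_1(x)]=O(\Delta)$.

Write $\ell_1=\sum_jc_j\chi(x_j)$, and consider the real function

$$g=|\ell_1|^2-(1-e_1)=\sum_{j\ne k}c_j\bar c_k\,\chi(x_j-x_k).$$

Since $|F_1|=1$, the Cauchy–Schwarz inequality gives $\|g\|_1\le2\sqrt{e_1}+e_1$. By hypercontractivity [17, Ch. 10], a real function on $\mathbb Z_q^m$ of degree at most two satisfies $\|g\|_2\le C_q\|g\|_1$, with $C_q$ independent of $m$.

We also have $\|g\|_2^2\ge\sum_{j\ne k}|c_j|^2|c_k|^2$. For $q\ge3$ this holds because the characters in $g$ are distinct, and for $q=2$ because the $c_j$ are real. Therefore

$$(1-e_1)^2-\sum_j|c_j|^4=O(e_1),$$

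and some $j$ has $|c_j|^2\ge1-O(e_1)$.

The variable $\chi(f_1(x)-x_j)$ has mean $c_j$ and variance $1-|c_j|^2=O(\Delta)$. Its values are $q$th roots of unity. It thus equals the root $\chi(c)$ nearest to $c_j$, except with probability $O(\Delta)$. Hence $\delta_{j,c}(f)=O(\Delta)$. □

**Proof of Theorem 5.** Let $S=|\mathcal S|$. For the upper bound, list an optimal policy for each of the $17^{4S}$ tables whose entries are multiples of $1/16$. Every table is within $1/32$ of one of these, entry by entry. Now cluster as in Lemma 1.

For the lower bound, let $s$ be uniform and let $m=\lfloor e^{S/32}/4\rfloor$. Hoeffding's inequality and a union bound give functions $\sigma_1,\ldots,\sigma_m:\mathcal S\to\{\pm1\}$ with $|\mathbb E\sigma_j|\le1/4$ and $|\mathbb E\sigma_j\sigma_k|\le1/2$ for $j\ne k$.

The agents see $x,y\in\{\pm1\}^m$. Given $s$, the pairs $(x_j,y_j)$ are independent, with uniform marginals and correlation $\sigma_j(s)/2$. Take actions in $\{\pm1\}$ and the table $(1+\sigma_j(s)a_1a_2)/2$. For policies $f,g$,

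$$\mathbb E[\sigma_j(s)f(x)g(y)]=\sum_{U\subseteq\{1,\ldots,m\}}\hat f(U)\hat g(U)\,2^{-|U|}\,\mathbb E\Big[\sigma_j\prod_{k\in U}\sigma_k\Big].$$

The factor multiplying $\hat f(U)\hat g(U)$ is $1/2$ for $U=\{j\}$, and at most $1/4$ in absolute value otherwise. So the sum is at most $\frac14+\frac14|\hat f(\{j\})\hat g(\{j\})|$, while playing $(x_j,y_j)$ achieves $1/2$.

A loss of at most $1/16$ therefore forces both coefficients to have absolute value at least $1/2$. Each agent can then guess its $j$th symbol from its cluster with error at most $1/4$. This holds for every $j$, so (2) gives at least $2^{0.18m}$ clusters. □

**Proof of Lemma 6.** Consider points $z=(p,\mu,y)$. Here $p_i(\theta_i)$ is a distribution on $\mathcal A_i$, $\mu(s,\theta)$ is a distribution on $\mathcal A$ with marginals $\mu_i$, and $y_i(s,\theta)\in[-1,1]^{\mathcal A_i}$. Define

$$\Phi(p,\mu;y)=\mathbb E\Big[\langle R(s,\cdot),\mu\rangle+\sum_i\langle y_i,p_i-\mu_i\rangle\Big].$$

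Minimizing over $y$ subtracts the penalty $\mathbb E\sum_i\|p_i-\mu_i\|_1$ from the payoff of $\mu$. We can give $\mu$ the marginals $p_i$ by changing action $i$ with probability $\frac12\|p_i-\mu_i\|_1$. Since payoffs lie in $[0,1]$, it follows that $W(P)=\max_{p,\mu}\min_y\Phi$.

Give the points the norm of $L^2(P)$. The feasible set is convex. Its diameter is at most a constant $B$ depending only on $n$ and $|\mathcal A|$. The projection $\operatorname{proj}$ onto it acts pointwise. The field $F=(-\nabla_p\Phi,-\nabla_\mu\Phi,\nabla_y\Phi)$ has components

$$-\mathbb E[y_i\mid\theta_i],\qquad a\mapsto\sum_iy_i(a_i)-R(s,a),\qquad p_i-\mu_i .$$

Conditional expectation is a contraction in $L^2(P)$. So $F$ is $\Lambda$-Lipschitz, with $\Lambda$ depending only on $n$ and $|\mathcal A|$.

Start at a constant point $z_0$ and run the extragradient method:

$$z'_l=\operatorname{proj}\big(z_l-F(z_l)/\Lambda\big),\qquad z_{l+1}=\operatorname{proj}\big(z_l-F(z'_l)/\Lambda\big).$$

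For every feasible $z$, the standard estimate for this method [16] is

$$\langle F(z'_l),z'_l-z\rangle\le\tfrac\Lambda2\big(\|z_l-z\|^2-\|z_{l+1}-z\|^2\big).$$

Let $(\bar p,\bar\mu,\bar y)$ be the average of $z'_0,\ldots,z'_{T-1}$, where $T=\lceil k/2\rceil$. The function $\Phi$ is affine in $(p,\mu)$ and affine in $y$. Summing the estimates therefore gives

$$\min_y\Phi(\bar p,\bar\mu;y)\ \ge\ \max_{p,\mu}\Phi(p,\mu;\bar y)-\frac{\Lambda B^2}{2T}\ \ge\ W(P)-\frac{\Lambda B^2}{k}.$$

Say that a point has depth $l$ if it depends on types only through their depth-$l$ clusters. If $y_i$ has depth $l$, then $\mathbb E[y_i\mid\theta_i]$ has depth $l+1$, by Criterion 2. All other operations preserve depth. Thus $z'_l$ has depth $2l+1$, and the average has depth $2T-1\le k$. It defines a point for the game $P_k$ with the same penalized value. The left-hand side above is therefore at most $W(P_k)$. □

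**Proof of Lemma 8.** No action is dispensable, so each action has a game in which every optimal policy uses it. Mix these games, keeping their type sets disjoint. In the mixture, every optimal policy uses all actions.

Cluster the types of the mixture by the action that one optimal policy gives them. This preserves the value. In the resulting game the type sets are the $\mathcal A_i$, and every optimal joint policy is a tuple of permutations.

This property survives small changes of the probabilities, because all other policies are strictly worse. Perturb the game so that it has full support, and so that two policies tie only if they have the same payoff at every $(s,\theta)$. This requires avoiding finitely many hyperplanes. Rename the types so that the identity is optimal, and call the game $P^0$. Its optimal policies form the group $\Gamma$ of tuples of permutations $\sigma$ with $R(s,\sigma(a))=R(s,a)$ for all $s,a$.

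Let $P^1$ be the average of the images of $P^0$ under the maps $(s,\theta)\mapsto(s,\sigma(\theta))$, for $\sigma\in\Gamma$. The identity is optimal in each image. Every optimal policy of $P^1$ is therefore optimal in $P^0$, and so consists of permutations.

The game $P^1$ is invariant under $\Gamma$. By induction, the types $a_i$ and $\sigma_i(a_i)$ are equivalent at every depth. If $\Gamma$ were nontrivial, no policy clustered at depth $\infty$ could consist of permutations. That would contradict $L_\infty=0$. □

**Proof of Lemma 9.** We use unnormalized weights, and call the types of $P^0$ *anchors*.

*Biasing a type.* Join a new type of agent $i$ to the anchors $a_{\ne i}$ in state $s$, with weight $w(s,a_{\ne i})>0$. When the anchors play the identity, the new type earns $\langle w,R_a\rangle$ from action $a$. Here $R_a$ is the vector with entries $R(s,a,a_{\ne i})$.

By Lemma 8, the choice $w=P^0(\cdot,a,\cdot)$ makes $a$ the only maximizer. So the $R_a$ are distinct vertices of their convex hull, and each is exposed by a positive $w$.

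Call $a,a'$ *adjacent* if some positive $w$ has exactly these two maximizers. Along a generic segment between two positive exposing vectors, the maximizing face passes from vertex to vertex through edges. The adjacency graph is therefore connected.

Let $a,a'$ be adjacent. Take a large multiple of their vector $w$ and add a fixed multiple of $R_a-R_{a'}$. In this way we can prescribe the difference between the earnings of $a$ and $a'$, while every other action earns at least $3$ less than both.

*An interacting pair.* There are a state $s$, agents $i\ne j$, adjacent pairs $\{a,a'\}\subseteq\mathcal A_i$ and $\{b,b'\}\subseteq\mathcal A_j$, and actions $e$ of the remaining agents, such that

$$R(s,a,b,e)-R(s,a',b,e)-R(s,a,b',e)+R(s,a',b',e)\ne0 .$$

Otherwise, summing along paths in the adjacency graphs would make all mixed differences vanish, and $R$ would be separable. Label the two pairs by signs $\xi,\xi'$ so that, on these pairs, $R(s,\cdot,\cdot,e)$ equals $J\xi\xi'$ plus an affine function, with $J>0$.

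*The game.* A *chain* has new types $z_0,\ldots,z_k$, belonging alternately to agents $i$ and $j$. For each $l<k$, put weight $1$ on state $s$ together with $z_l$, $z_{l+1}$ and the anchors $e$. Bias each $z_l$ toward its pair of actions, as above. Choose the prescribed differences so that, on signs, the total payoff of the chain is a constant plus

$$\pm J\xi_0+J\sum_{l<k}\xi_l\xi_{l+1}.$$

Build one chain for each choice of $\pm$. The two chains share the anchors, and they have identical weights except for the bias of $z_0$. Finitely many biases serve for all $k$, so the chains have total weight at most $C_1k$.

Add $P^0$ with weight $(C_1k+1)/g$, where $g>0$ is the gap between the values of its best and second-best policies. The total weight is $O(k)$.

*The loss.* A policy that departs from the identity on the anchors loses at least $1$. So does a policy that keeps the identity but lets a chain type leave its pair, since that type lies on at most two links. Among the remaining policies, the optimum plays $+$ throughout one chain and $-$ throughout the other. Any other choice loses at least $2J$.

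By induction on $l'$, the two copies of $z_l$ are equivalent at depth $l'$ whenever $l\ge l'$. Indeed, for $l\ge l'+1$ they have the same weights toward the same anchors, and their chain neighbors have index at least $l'$. A policy clustered at depth $k$ thus gives both copies of $z_k$ the same action. It loses at least $\min\{1,2J\}$. Dividing by the total weight gives $L_k\ge c/k$. □
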